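# Learning Algorithms for the Whole Class of Church-Rosser Tree Rewriting Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Jayasrirani, Thomas, Nagar and Robinson gave a learning algorithm for Church-Rosser tree rewriting systems with finitely many congruence classes, and asked for one that learns the whole class. We allow infinitely many classes and rules with repeated variables. Equivalence queries then become necessary. If the teacher names each class by its normal form, every Church-Rosser system is learnable in time polynomial in its size and in the cost of reduction. If the teacher only says whether two trees are congruent, every height-reducing or size-reducing system with an $\ell$-bit description is learnable with $O(\ell+\log^* m)$ queries, where $m$ bounds the size of the counterexamples. With this weaker teacher $\Omega(\ell)$ queries are necessary and polynomial time is impossible. For size-reducing systems we determine the dependence of the time on the right-hand sides, up to a constant in the exponent.

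**Keywords:** Church-Rosser tree rewriting systems, query learning, word problem, lower bounds.

## 1 Introduction

A tree rewriting system computes by replacing instances of the left-hand sides of its rules with the corresponding right-hand sides. When the system is terminating and Church-Rosser, each congruence class contains exactly one irreducible tree. Finitely many rules can then decide the word problem of an infinite algebra [9, 12, 14].

Query learning asks how a finite description of this kind can be recovered from a teacher. Angluin [1] learnt regular languages from membership and equivalence queries. Sakakibara [22] and Besombes and Marion [6] gave query algorithms for regular tree languages.

Thomas, Siromoney, Subramanian and Dare [23] learnt a subclass of Thue systems. Jayasrirani, Thomas, Nagar and Robinson [13] learnt Church-Rosser tree rewriting systems with finitely many classes. Their algorithm visits every class and outputs rules without variables, and they left the whole class as an open problem. Other restricted systems were treated by Arimura, Sakamoto and Arikawa [5], using entailment, and by Krishna Rao [16], using positive data. Caulfield [7] studied the exact learning of ground and non-collapsing shallow equational theories. In the recent work of Kopystiański and Otop [15], a rewriting system is given to the learner as advice and the target is a tree automaton.

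In this paper we answer the question of [13]. Let $R$ be the reduced target system, $\|R\|$ its size, $m$ the size of the largest counterexample, and $L=m+2\|R\|$.

1. With normal form and equivalence queries, every Church-Rosser system is learnt in time polynomial in $L$ and in the cost of reducing trees of size $L$ (Theorems 4.1 and 4.2). For size-reducing systems and for ground systems this is polynomial in $L$.
2. With yes/no congruence queries in place of normal form queries, size-reducing systems and ground height-reducing systems are learnt in time $(nL^{k+1})^{O(1)}$ (Theorem 4.3). Here $k$ bounds the number of variables in a right-hand side, and $n$ counts only the classes of $k$-variable trees no larger than the right-hand sides.
3. With the same queries, all height-reducing and all size-reducing Church-Rosser systems are learnt with $O(\ell+\log^* m)$ queries, where $\ell$ is the length of the target in bits (Theorem 5.1). No time bound is claimed for this algorithm.
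4. Equivalence queries cannot be dropped, and $\Omega(\ell)$ queries are needed in item 3. In item 2, both a power $n^{\Omega(1)}$ and a power $L^{\Omega(k)}$ are unavoidable (Theorems 6.1–6.3). These lower bounds use no complexity assumption and allow arbitrary finite sets of equations as hypotheses.

In items 1 and 2 the output is an equivalent system. For left-linear targets it is $R$ itself. In item 3 it is always $R$.

Several techniques come from earlier work. The list of generalizations in Section 4 follows Angluin, Frazier and Pitt [3] and Arimura, Ishizaka and Shinohara [4], and the enumeration of small irreducible trees follows [13]. Section 5 combines the halving method [2, 17] with short certificates of error, as in [8, 10, 11]. The additional difficulty there is that a majority of congruences need be neither a congruence nor finitely generated. Theorem 6.2 uses the method of Maass and Turán [18], and the adversary of Theorem 6.3 discards one target per query, as in Angluin [2].

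## 2 Preliminaries

We fix a finite ranked alphabet $\Sigma$ with largest arity $\rho$. Let $X=\{x_1,x_2,\dots\}$ be a set of variables and $X_k=\{x_1,\dots,x_k\}$. The set of finite trees over $\Sigma$ and $X$ is $T_\Sigma(X)$. A tree $t$ has *size* $|t|$, its number of nodes, and *height* $hg(t)$. Its set of variables is $Var(t)$. It is *ground* if it has no variable and *linear* if no variable occurs twice.

**Definition 2.1.** *If $t=s\sigma$ for a substitution $\sigma$, then $t$ is an instance of $s$ and $s$ is a generalization of $t$. The generalization is proper if $s$ is not a renaming of $t$.*

Any two trees $s,t$ have a common generalization $s\wedge t$ that is an instance of all their common generalizations. It is computable in polynomial time [20, 21].

Put $\varphi(t)=|t|-card(Var(t))\ge 0$. The next fact goes back to Reynolds [21].

**Lemma 2.1.** *If $s$ is a proper generalization of $t$, then $|s|\le|t|$ and $\varphi(s)<\varphi(t)$.*

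*Proof.* Let $t=s\sigma$. Summing over $x\in Var(s)$, we have $|t|\ge |s|+\sum(|x\sigma|-1)$ and $card(Var(t))\le\sum card(Var(x\sigma))$. Hence $\varphi(t)-\varphi(s)\ge\sum\varphi(x\sigma)\ge0$. Equality throughout forces the trees $x\sigma$ to be distinct variables. □

## 3 Tree Replacement Systems

**Definition 3.1.** *A rule set is a finite set $S$ of pairs of trees, written $l\to r$ and identified up to renaming. Its size $\|S\|$ is the sum of $|l|+|r|$ over its rules. We write $s\Rightarrow_S t$ if $t$ is obtained from $s$ by replacing one subtree $l\sigma$ with $r\sigma$, where $l\to r$ is in $S$. The equivalence relation generated by $\Rightarrow_S$ is the congruence $\equiv_S$. Rule sets with the same congruence are equivalent.*

**Definition 3.2.** *A rule set is a rewriting system if, in every rule, $l\notin X$ and $Var(r)\subseteq Var(l)$. It is a Church-Rosser system if, in addition, it has no infinite reduction sequence and any two congruent trees have a common reduct.*

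In a Church-Rosser system, the unique irreducible tree congruent to $t$ is its *normal form* $t{\downarrow}$. We use the critical pair theorem [12, 14]: a terminating rewriting system is Church-Rosser if and only if the two trees of each of its finitely many critical pairs have a common reduct.

**Definition 3.3.** *Let $\mu$ be size or height. A rewriting system is $\mu$-reducing if $\mu(l\sigma)>\mu(r\sigma)$ for every rule and every substitution $\sigma$. It is left-linear if all left-hand sides are linear, and ground if all its trees are ground.*

Being size-reducing means that in every rule $|l|>|r|$ and no variable occurs more often in $r$ than in $l$. Being height-reducing means that $hg(l)>hg(r)$ and each variable of $r$ has smaller maximum depth in $r$ than in $l$. Both properties are thus decidable.

Both also imply termination. For size this is clear. For height, take a tree of least height with an infinite reduction sequence. Its proper subtrees terminate, so some step occurs at the root. That step produces a lower tree with an infinite reduction sequence, a contradiction.

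Definition 3.3 of [13] asks that the height of the *whole* tree fall at each step. Read literally, this makes $a(b(c),b(c))$ irreducible in the example run of that paper. We therefore impose the condition on the replaced subtree. Remark 5.1 covers the literal reading.

**Definition 3.4.** *A rewriting system is reduced if every right-hand side is irreducible and no left-hand side is reducible by another rule. A tree is minimal if it is reducible, while all its proper subtrees and proper generalizations are irreducible.*

The following lemma is standard; see [19].

**Lemma 3.1.** *Let $T$ be a Church-Rosser system. Then $R=\{l\to l{\downarrow} : l \text{ is minimal}\}$ is computable from $T$, and it is the only reduced Church-Rosser system that gives every tree the same normal form as $T$. If $T$ is $\mu$-reducing, then so is $R$, and $R$ is determined by $\mu$ and $\equiv_T$.*

*Proof.* A minimal tree is a renaming of a left-hand side of $T$. So $R$ is finite and computable.

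Let $t$ be reducible. Among the reducible trees that have an instance occurring in $t$, choose one of least size and, subject to that, of least $\varphi$. It is minimal by Lemma 2.1. Hence $R$ and $T$ have the same irreducible trees. Each $R$-step is a nonempty sequence of $T$-steps, so $R$ terminates and reduces every $t$ to $t{\downarrow}$. Thus $R$ is Church-Rosser and equivalent to $T$. It is reduced by minimality.

In any reduced Church-Rosser system with these normal forms, all minimal trees are left-hand sides. Every left-hand side contains an instance of one of them, and so is one of them. This proves uniqueness.

Let $T$ be $\mu$-reducing. No step increases $\mu$, and the reduction of a minimal tree begins at the root, so $R$ is $\mu$-reducing. A tree is reducible exactly when one of its subtrees is congruent to a tree of smaller measure. The normal forms therefore depend only on $\mu$ and $\equiv_T$. □

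**Definition 3.5.** *For a target $R$ we consider three kinds of query.*

1. *A congruence query on $(s,t)$ asks whether $s\equiv_R t$.*
2. *A normal form query on $t$ is answered by $t{\downarrow}$.*
3. *An equivalence query submits a rule set $H$ over $\Sigma$. The teacher accepts $H$ if it is equivalent to $R$. Otherwise the teacher returns a counterexample, a pair $(s,t)$ lying in exactly one of $\equiv_H$ and $\equiv_R$. Its size is $|s|+|t|$.*

The trees in queries and counterexamples may contain variables.

The membership query of [13] returns the number of the class of a tree. The first two queries above extend it to infinitely many classes. Normal form queries give each class its natural name. Congruence queries correspond to names that carry no further information. Indeed, two membership queries answer a congruence query, and $p^2$ congruence queries answer $p$ membership queries if the classes are numbered in order of appearance.

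## 4 Procedure for Learning a Church-Rosser Tree Rewriting System R

Let $R$ be a nonempty reduced Church-Rosser system. Reducibility and normal forms refer to $R$ unless another system is named.

### Learning Procedure

Call a tree an *innermost redex* if it is reducible and its proper subtrees are not. The learner keeps a list $u_1,\dots,u_p$ of innermost redexes. Its hypothesis is
$$H=\{u_i\to u_i{\downarrow} : 1\le i\le p\}.$$
A *witness* against $H$ is a pair $s\equiv_R t$ with no common $H$-reduct. From a witness the learner extracts an innermost redex that $H$ cannot reduce, and merges it into the list. One normal form query tests reducibility, since $t$ is reducible exactly when $t\ne t{\downarrow}$.

The *basic* version obtains all its witnesses from the teacher. The *completing* version first looks for them among the critical pairs of $H$. We call a teacher *strict* if it returns a witness whenever one exists, even when $H$ is equivalent to $R$.

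### An example run

Let $a,b,c,d$ have arities $2,1,0,0$, and let $R=\{a(x,x)\to x,\ b(b(x))\to x\}$. The trees $a(c,d),\ a(c,a(c,d)),\dots$ are irreducible, so there are infinitely many classes. The basic version may run as follows.

| Counterexample | Innermost redex | New list |
|---|---|---|
| $(a(c,c),\,c)$ | $a(c,c)$ | $a(c,c)$ |
| $(b(b(c)),\,a(c,c))$ | $b(b(c))$ | $a(c,c),\ b(b(c))$ |
| $(a(d,d),\,b(b(d)))$ | $a(d,d)$ | $a(x,x),\ b(b(c))$ |
| $(a(b(b(d)),d),\,d)$ | $b(b(d))$ | $a(x,x),\ b(b(x))$ |

The fifth hypothesis is $R$.

### Learning Algorithm

Lines marked (*) belong to the completing version only.

```
begin
   U := empty list
   repeat
      H := { v → v↓ : v in U }
(*)   reduce both trees of each critical pair of H to H-irreducible trees;
(*)   if some pair gives different results, let (s,t) be these results
      if no pair (s,t) has been chosen in this round then
         submit H
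         if H is accepted then output H and stop
         let (s,t) be the pair returned
      reduce s and t by H to H-irreducible trees s' and t'
      let u be a smallest reducible subtree of s' or t'
(*)   while putting a new variable at one address of u gives a
(*)      reducible proper generalization of u, replace u by it
      if v ∧ u is reducible for some v in U then
         replace one such v by v ∧ u
      else append u to U
end.
```

### Correctness of the Learning Algorithm

Let $A(t)$ be the set of rules of $R$ whose left-hand side generalizes $t$. The defining property of $\wedge$ gives
$$A(s\wedge t)=A(s)\cap A(t).$$

**Lemma 4.1.** *Every round can be carried out. The entries of the list are always innermost redexes, and the sets $A(u_i)$ are nonempty and pairwise disjoint. Each replacement properly generalizes an entry.*

*Proof.* Assume that the entries have these properties at the start of a round. Each $H$-step is a nonempty sequence of $R$-steps. Hence $H$ terminates, and $\equiv_H$ is contained in $\equiv_R$. Every counterexample is therefore a witness. So is a pair of different $H$-irreducible trees obtained from a critical pair.

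It follows that $s'\ne t'$ and $s'\equiv_R t'$, so one of these trees is reducible. Thus $u$ exists and is an $H$-irreducible innermost redex. A reducible generalization of $u$ has the same properties, so the while loop preserves them. That loop stops by Lemma 2.1.

The proper subtrees of $u_i\wedge u$ generalize proper subtrees of $u$, and so are irreducible. Hence $u_i\wedge u$ is reducible exactly when $A(u_i)\cap A(u)\neq\emptyset$, and it is then an innermost redex. A replacement changes $A(u_i)$ to a nonempty subset of itself. The tree $u$ is appended only when $A(u)$ is disjoint from every $A(u_i)$.

Finally, if $u_i\wedge u$ were a renaming of $u_i$, then $u$ would be an instance of $u_i$. This is impossible because $u$ is $H$-irreducible. □

**Lemma 4.2.** *If there is no witness against $H$, then $H=R$.*

*Proof.* Let $l\to l{\downarrow}$ be a rule of $R$. Its two sides are different and have a common $H$-reduct, while $l{\downarrow}$ is $H$-irreducible. So $l$ contains an instance of some $u_i$. Since $u_i$ is reducible and $l$ is minimal, $l$ is a renaming of $u_i$. Hence $R\subseteq H$. By Lemma 4.1, $card(H)\le card(R)$. □

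**Theorem 4.1.** *Both versions stop for every $R$. The basic version outputs a terminating system equivalent to $R$ with at most $card(R)$ rules, and outputs $R$ if the teacher is strict. The completing version submits only Church-Rosser systems and outputs $R$.*

*Proof.* By Lemma 4.1 at most $card(R)$ entries are appended. By Lemma 2.1 each is replaced only finitely often. So the algorithm stops with an accepted hypothesis.

If a strict teacher accepts $H$, no witness exists. In the completing version, each submitted $H$ is Church-Rosser by the critical pair theorem, so acceptance again means that no witness exists. In both cases Lemma 4.2 applies. □

### Time Analysis

Let $cost_R(p)$ be the largest value of $|t_0|+\dots+|t_j|$ over all reduction sequences $t_0\Rightarrow_R\dots\Rightarrow_R t_j$ with $|t_0|\le p$. It is finite by König's lemma. Recall that $L=m+2\|R\|$, and put $D=cost_R(L)$.

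**Theorem 4.2.** *For every $R$, the basic version runs in time polynomial in $L$ and $D$, with at most $card(R)\cdot D+1$ equivalence queries. For left-linear $R$, the completing version runs in time polynomial in $L$ and $D$, with at most $card(R)+1$ equivalence queries. If $R$ is size-reducing or ground, then $D=O(L^3)$.*

*Proof.* Consider the basic version. An $H$-reduction of $s$ or $t$ is a subsequence of an $R$-reduction, so its total size is at most $D$. Every tree in a normal form query generalizes a subtree of a reduct of a counterexample tree. Its reduction can be carried out inside that reduct, so both the query and its answer have size at most $D$. A round therefore takes polynomial time.

An entry has $\varphi\le D$ when it is appended, and always has $\varphi\ge1$. So at most $card(R)\cdot D$ rounds change the list.

Now consider the completing version with $R$ left-linear. Let $u=l\sigma$, where $l$ is a left-hand side. If $u$ is not a renaming of $l$, then for some $x\in Var(l)$ the tree $x\sigma$ is not a variable, or equals $y\sigma$ for another $y\in Var(l)$. Putting a new variable at the address of $x$ gives a proper generalization of $u$ that is still an instance of $l$.

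The while loop thus ends at a left-hand side of $R$, after polynomially many queries. Since $R$ is reduced, different left-hand sides have disjoint sets $A$, so this tree is appended. Hence $H\subseteq R$ throughout, and every round but the last adds a rule. An overlap of two linear left-hand sides has size at most $2\|R\|\le L$. The previous size bounds therefore hold for critical pairs too.

If $R$ is size-reducing, then $D\le L^2$. If $R$ is ground, each step inserts an irreducible tree, so each redex is rooted at a surviving node of the initial tree. There are then at most $L$ steps, each adding at most $\|R\|$ nodes, and $D=O(L^3)$. □

We now remove the normal form queries. Suppose that $R$ is size-reducing, or ground and height-reducing. Let $\mu$ be the corresponding measure, which the learner knows. Over the right-hand sides $r$ of $R$, put
$$d=\max\mu(r),\qquad k=\max card(Var(r)).$$
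Let $J$ be the set of irreducible trees in $T_\Sigma(X_k)$ of measure at most $d$, and let $n=card(J)$. Equivalently, $n$ is the number of classes that contain a tree of $T_\Sigma(X_k)$ of measure at most $d$.

The number $n$ is always finite. In the example run $n=3$. For the systems produced in [13], $k=0$ and $n$ is at most the number of classes.

**Lemma 4.3.** *Given $d$ and $k$, the set $J$ can be found with $O(n^{\rho+1})$ congruence queries, in time polynomial in $n$ and $d$. Afterwards $t{\downarrow}$ can be found with at most $n|t|^{k+2}$ congruence queries, in time polynomial in this number and $\|R\|$.*

*Proof.* Start with the variables of $X_k$, and build $J$ in order of increasing measure. Store each tree as a symbol with pointers to earlier trees, and pass it to the teacher in this form.

Every other member of $J$ has the form $f(t_1,\dots,t_a)$ with all $t_i\in J$. There are $O(n^\rho)$ such candidates of measure at most $d$. If a candidate is reducible, it is reducible at the root, so its normal form is a member of $J$ of smaller measure. If it is irreducible, it is congruent to no other irreducible tree. Thus $n$ queries decide each candidate.

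Let $R$ be size-reducing. Given $t$, search for a subtree $u$, a tree $r\in J$, and a substitution $\tau$ sending the variables of $r$ to subtrees of $u$, such that
$$|r\tau|<|u| \quad\text{and}\quad r\tau\equiv_R u.$$
There are at most $n|t|^{k+1}$ choices. If one succeeds, replace $u$ by $r\tau$ and repeat. The class is preserved and the size falls, so there are at most $|t|$ searches. Every right-hand side has a renaming in $J$, so a search fails only when the current tree is irreducible. That tree is $t{\downarrow}$.

Let $R$ be ground and height-reducing. Process $t$ from the leaves upwards. Once the children of a node are irreducible, the subtree at that node is irreducible or is a left-hand side. In the second case its normal form lies in $J$. So it suffices to compare the subtree with the members of $J$, and to replace it if one of them is congruent to it. □

**Theorem 4.3.** *Size-reducing Church-Rosser systems, and ground height-reducing ones, are learnable from congruence and equivalence queries in time $(nL^{k+1})^{O(1)}$. For left-linear targets, $R$ itself is obtained within this bound. The learner need not know $d$, $k$ or $n$.*

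*Proof.* If $d$ and $k$ are known, combine Theorems 4.1 and 4.2 with Lemma 4.3.

Otherwise list all pairs $(d,k)$ in order of their sum, and run one copy of the learner for each pair. In phase $i$, each of the first $i$ copies performs one step. The correct copy has index $O(\|R\|^2)$, so the slowdown is polynomial.

A copy may end the computation only after its hypothesis has been accepted. In the left-linear case it must also verify that the hypothesis is reduced, $\mu$-reducing and Church-Rosser. This takes polynomial time for the correct copy. By Lemma 3.1, any hypothesis that passes is $R$. □

In particular, size-reducing systems with right-hand sides of bounded size are learnable in polynomial time from these queries, whatever their left-hand sides.

## 5 Procedure for Learning with Few Queries

In this section only congruence and equivalence queries are used.

**Definition 5.1.** *An effective class consists of a decidable set of nonempty binary strings, called codes, and two algorithms. The first computes a rule set from a code. The second, given a code and two trees, decides whether the trees are congruent modulo that rule set.*

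The *standard code* of a rule set writes it in prefix notation, with $O(1)$ bits for a symbol of $\Sigma$ and $O(\log(i+1))$ bits for $x_i$. With this code, the height-reducing Church-Rosser systems form an effective class, by the criteria after Definition 3.3 and the critical pair theorem. So do the size-reducing ones. Another example is the class of all Church-Rosser systems whose termination is provable in a fixed sound proof system, with the proof included in the code.

### Learning Procedure

Write $\equiv$ for the target congruence. The learner keeps a finite set $V$ of codes. Put $u\approx v$ if more than half of the codes in $V$ make $u$ and $v$ congruent. This relation is decidable, reflexive and invariant under renaming of pairs, but need not be transitive. For a size bound $b$, the hypothesis is
$$H(V,b)=\{u\to v : u,v\in T_\Sigma(X_b),\ |u|+|v|\le b,\ u\approx v\}.$$

A *mistake* is a pair on which $\approx$ and $\equiv$ disagree. To *use* a mistake is to delete from $V$ all codes that are wrong on it. This removes at least half of $V$.

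### Learning Algorithm

```
begin
   b := 1
   for i = 0, 1, 2, ... do
      V := the set of codes of length at most 2^i
      while V is not empty do
         submit H(V,b); if it is accepted, stop
         let (u,v) be the counterexample; ask whether u ≡ v
         (1) if (u,v) is a mistake, use it
         (2) else if u ≡ v then
                b := 2^b
                submit the rule set of one code in V
                if it is accepted, stop; else delete that code
         (3) else find a mistake by Lemma 5.1 and use it
end.
```

### Correctness of the Learning Algorithm

**Lemma 5.1.** *In case (3), a mistake can be found with two congruence queries.*

*Proof.* Let $H=H(V,b)$. In this case $u\not\equiv v$ and $u\not\approx v$. Since $(u,v)$ is a counterexample, $u\equiv_H v$. By exhaustive search, without queries, find a sequence $u=u_0,\dots,u_p=v$ in which each step applies a rule of $H$ in one direction or the other.

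We have $u\approx u_0$ and $u\not\approx u_p$. Compute an index $i$ with $u\approx u_i$ and $u\not\approx u_{i+1}$. Let $l\to r$ be the rule applied at this step, so that $l\approx r$.

Ask whether $u\equiv u_i$ and whether $l\equiv r$. A negative answer exhibits a mistake. If both answers are positive, then $u\equiv u_i\equiv u_{i+1}$, and $(u,u_{i+1})$ is a mistake. □

Let $b_0=1$ and $b_{i+1}=2^{b_i}$. Let $\log^*m$ be the least $i$ with $b_i\ge m$.

**Lemma 5.2.** *Case (2) occurs at most $\log^*m$ times.*

*Proof.* In this case $u\approx v$, but $u$ and $v$ are not congruent modulo $H(V,b)$. If $|u|+|v|\le b$, a renaming of $u\to v$ would belong to $H(V,b)$. Hence $b<|u|+|v|\le m$. Each occurrence advances $b$ to the next term of the sequence $(b_i)$. □

**Theorem 5.1.** *For every effective class there is a learner with the following property. If the target has a code of length $\ell$, the learner stops and outputs an equivalent member of the class after at most*
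$$20\ell+3\log^*m+1$$
*congruence and equivalence queries. It need not know $\ell$ or $m$. For the class of all height-reducing Church-Rosser systems, and for that of all size-reducing ones, it outputs the reduced system $R$.*

*Proof.* Each round that does not stop deletes a code, so each stage $i$ is finite. A code of the target is never deleted. The algorithm therefore stops no later than stage $i_0=\lceil\log_2\ell\rceil$.

Stage $i$ starts with fewer than $2^{2^i+1}$ codes, so it uses at most $2^i+1$ mistakes. The total number of mistakes used is at most
$$\sum_{i=0}^{i_0}(2^i+1)=2^{i_0+1}+i_0\le5\ell .$$
A round of type (1) or (3) costs at most four queries, and a round of type (2) costs three. Lemma 5.2, with one more query for the last hypothesis, gives the bound.

Let $H$ be the accepted rule set. Enumerate codes and derivations until a member $T$ of the class is found such that $H$ and $T$ derive each other's rules. This search stops and needs no queries. For the two Church-Rosser classes, apply Lemma 3.1 to $T$. □

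**Remark 5.1.** Up to the acceptance of $H$, the proof needs little from the test attached to each code. The test must halt, be reflexive and invariant under renaming, and be correct for a code of the target.

Under the literal definition of reduction in [13], take the standard codes of all rule sets, and test whether two trees have a common reduct. Since the height falls at each step, there are only finitely many reduction sequences to examine, up to the names of new variables. The test is correct for every system that is Church-Rosser in that sense. So each such system is learnt, up to equivalence, within the same query bound.

## 6 Lower Bounds

Learners in this section are deterministic and may have unlimited computing power. We first show that, among ground systems, the method of [13] cannot pass beyond finitely many classes without a further kind of query.

**Theorem 6.1.** *Let $R$ be a reduced, ground, $\mu$-reducing Church-Rosser system with infinitely many classes of ground trees. A learner that identifies $R$ using only congruence and normal form queries fails on another ground $\mu$-reducing Church-Rosser system.*

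*Proof.* The learner asks finitely many queries. Choose an irreducible ground tree $t$ higher than all trees in $R$ and all normal forms of queried trees. Let $c$ be a leaf of $t$.

The system $R\cup\{t\to c\}$ is $\mu$-reducing and has no critical pairs, so it is Church-Rosser. It gives each queried tree the same normal form as $R$ does. It is not equivalent to $R$, because $t$ and $c$ are different irreducible trees of $R$. □

**Theorem 6.2.** *Over a fixed alphabet, $\Omega(\ell)$ congruence and equivalence queries are needed to learn the Church-Rosser systems with standard codes of length at most $\ell$. This holds for systems that are both size-reducing and height-reducing, with counterexamples of size $O(\ell)$.*

*Proof.* Take a constant $e$ and unary symbols $a_0,a_1,f,g,h$. For $w\in\{0,1\}^p$, let $T_w$ have the rules
$$f^{p+1}(e)\to a_{w_1}(\cdots a_{w_p}(e)\cdots),\quad g(a_0(x))\to x,\quad g(a_1(x))\to x,\quad h(a_1(x))\to e.$$
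This system reduces both measures, has no critical pairs, and has a code of length $O(p)$. The tree $t_i=h(g^{i-1}(f^{p+1}(e)))$ is congruent to $e$ exactly when $w_i=1$.

The teacher keeps a set $V$ of words consistent with its answers, initially $\{0,1\}^p$. It answers a congruence query so as to keep at least half of $V$.

Suppose an equivalence query is asked while $card(V)\ge2^{p/2}$. By subadditivity of entropy, some coordinate $i$ of a uniformly chosen word of $V$ has entropy at least $1/2$. The binary entropy of $1/10$ is less than $1/2$, so each value of this coordinate occurs in more than a tenth of $V$. The teacher returns $(t_i,e)$ and keeps the words for which this pair is a counterexample.

Since $10^{1/7}<2^{1/2}$, more than $2^{p/2}$ words remain throughout the first $\lfloor p/7\rfloor$ queries. Their systems are pairwise inequivalent, so the learner cannot yet stop. □

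### A family of systems that is hard to learn

We now show that the time in Theorem 4.3 cannot be made polynomial in $L$. The systems below share a congruence that needs many rules. Each of them abbreviates those rules by means of its own hidden tree.

We use nine symbols. Their sorts serve only to describe the rules, and ill-sorted trees remain legal in queries.

| Symbol | Sorts of arguments | Sort |
|---|---|---|
| $e$ | none | digit |
| $a$ | digit | digit |
| $nil$ | none | list |
| $c$ | digit, list | list |
| $f,\ g$ | list, digit | item |
| $end$ | none | row |
| $h$ | item, row | row |
| $\bot$ | none | error |

Write $\bar i=a^i(e)$, and
$$[t_1,\dots,t_p]=c(t_1,\dots c(t_p,nil)\dots),\qquad \langle t_1,\dots,t_p\rangle=h(t_1,\dots h(t_p,end)\dots).$$
Fix $N\ge2$, $q\ge1$ and $0\le k\le q$. Put $j=\lceil q\log_2N\rceil$ and $\lambda=qN+1$.

Let $Z$ consist of the rules $l\to\bot$ for the following linear trees $l$:

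- the trees with exactly two non-variable nodes, in which the child has the wrong sort for its position;
- the three *chains* $a^N(x)$, $\ c(x_1,\dots c(x_{\lambda+1},y)\dots)$ and $h(x_1,\dots h(x_{j+1},y)\dots)$.

A tree is *bad* if it is $\bot$ or is $Z$-reducible, and *good* otherwise. Every tree containing $\bot$ is bad, so every bad tree reduces to $\bot$ by $Z$. We shall use three further facts, all immediate from the table and the chains.

- Good trees have size $O(jqN^2)$.
- In a good tree the *items*, that is, the subtrees with root $f$ or $g$, are disjoint.
- A tree with a proper subtree of the form $\langle t_1,\dots,t_j\rangle$ is bad.

Let $C$ be the list with $\lambda$ entries that consists of $\bar0$ followed by $q$ blocks, each equal to $\bar0,\dots,\overline{N-1}$. For $\theta\in\{0,\dots,N-1\}^q$, obtain $P_\theta$ from $C$ by replacing the entry $\bar\theta_i$ of block $i$ with a variable $y_i$, for $1\le i\le k$. Put
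$$Q_\theta=[y_1,\dots,y_k,\bar\theta_{k+1},\dots,\bar\theta_q],\qquad W_\theta=[\bar\theta_1,\dots,\bar\theta_q].$$
The substitution $y_i\mapsto\bar\theta_i$ sends $(P_\theta,Q_\theta)$ to $(C,W_\theta)$. The system $R_\theta$ consists of $Z$ and the rules
$$f(P_\theta,\beta)\to g(Q_\theta,\beta)\qquad(\beta\in\{\bar0,\bar1\}),\tag{I}$$
$$\langle g(W_\theta,x_1),\dots,g(W_\theta,x_j)\rangle\to\bot.\tag{II}$$

For a good tree $t$, let $t^\theta$ be the result of applying (I) to every item to which it applies. Let $O_\theta$ consist of the bad trees and the good trees $\langle u_1,\dots,u_j\rangle$ in which each $u_i$ is $f(C,\bar0)$, $f(C,\bar1)$, or of the form $g(W_\theta,z)$. A good tree $t$ lies in $O_\theta$ exactly when $t^\theta$ is an instance of the left-hand side of (II).

**Lemma 6.1.** *$R_\theta$ is a reduced, left-linear Church-Rosser system that is both size-reducing and height-reducing. It has size $O(jqN^2)$ and finitely many classes of ground trees. The normal form of $t$ is $\bot$ if $t\in O_\theta$, and $t^\theta$ otherwise.*

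*Proof.* The entries of $Q_\theta$ occur at distinct and strictly later positions in the longer list $P_\theta$. Also $hg(Q_\theta)\ge1\ge hg(\beta)$. So (I) reduces both measures. The other rules replace a tree of positive height with a constant. The size bound, left-linearity and reducedness follow by inspection.

Let $\nu(t)$ be the claimed normal form. It is irreducible, and $t$ reduces to it. It remains to show that each step preserves $\nu$.

A step by $Z$ joins two bad trees. A step by (II) ends in a bad tree. It starts either in a bad tree or in a good tree that is itself the redex, and both lie in $O_\theta$.

The two sides of (I) are good and have the same sort. Each contains every $y_i$ exactly once, as the first argument of a symbol $c$. No chain can pass through the root of either side or through an edge leading to $y_i$. Hence a step by (I) joins two bad trees or two good trees. In the second case they have the same image $t^\theta$.

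So congruent trees have the common reduct $\nu(t)$. There are finitely many classes of ground trees because there are finitely many good ground trees. □

For $w\in\{0,1\}^j$, put
$$t_w=\langle f(C,\bar w_1),\dots,f(C,\bar w_j)\rangle,\qquad M=Z\cup\{t_w\to\bot : w\in\{0,1\}^j\}.$$
Let $O$ consist of the bad trees and the trees $t_w$. Every $M$-step joins two members of $O$, and every member reduces to $\bot$. Thus $O$ is one class of $\equiv_M$, and all other classes are singletons. Moreover $O_\theta\cap O_\eta=O$ for $\theta\ne\eta$, since $W_\theta\ne W_\eta$.

**Lemma 6.2.** *For $\theta\ne\eta$, the intersection of $\equiv_{R_\theta}$ and $\equiv_{R_\eta}$ is $\equiv_M$.*

*Proof.* Both congruences contain $\equiv_M$. Let $u\neq v$ be congruent modulo both systems. If $u\in O_\theta\cap O_\eta$, then $v$ lies there too, and $u\equiv_M v$. Otherwise we may assume that $u,v\notin O_\eta$, and we derive a contradiction.

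By Lemma 6.1, $u$ and $v$ are good and $u^\eta=v^\eta$. They therefore agree outside their items, and at some address they have different items with the same image. Different redexes of (I) have different images, since every variable of $P_\eta$ occurs in $Q_\eta$. So the two items are $f(A,\beta)$ and $g(B,\beta)$, where $(A,B)$ is an instance of $(P_\eta,Q_\eta)$.

The pair $(A,B)$ is also an instance of $(P_\theta,Q_\theta)$. If $u,v\notin O_\theta$, this follows from $u^\theta=v^\theta$ at the same address. If $u,v\in O_\theta$, it follows because then $(A,B)=(C,W_\theta)$.

Choose $i$ with $\theta_i\ne\eta_i$. We claim that the $i$-th entry of $B$ is $\bar\theta_i$. For $i>k$ this is the definition of $Q_\theta$. For $i\le k$, that entry equals the entry of $A$ at the place of $y_i$ in $P_\theta$. At this place $P_\eta$ has $\bar\theta_i$, and hence so does $A$. By symmetry the $i$-th entry of $B$ is also $\bar\eta_i$, a contradiction. □

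**Lemma 6.3.** *Every rule set $H$ equivalent to $M$ has at least $N^q/2$ rules.*

*Proof.* Fix $w$. Since $t_w\equiv_H\bot$, some rule of $H$ with different sides has a side $l$ with an instance occurring in $t_w$. The class of $l$ modulo $M$ is not a singleton, so $l\in O$. The tree $l$ is not bad, because $t_w$ is good. Hence $l=t_{w'}$ for some $w'$, which forces $l=t_w$.

All $2^j\ge N^q$ trees $t_w$ are therefore sides of rules of $H$. □

**Theorem 6.3.** *Suppose a learner identifies every $R_\theta$, up to equivalence, from congruence and equivalence queries. Then for some $\theta$, and a teacher whose counterexamples have size $O(jqN^2)$, it asks at least $N^q-1$ queries or submits a hypothesis with at least $N^q/2$ rules.*

*Proof.* The teacher keeps a set of possible values of $\theta$, initially all $N^q$ of them. It answers congruence queries according to $\equiv_M$. By Lemma 6.2, each answer excludes at most one value.

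Let $H$ be submitted. If $H$ is equivalent to $M$, Lemma 6.3 gives the conclusion. If some rule of $M$ does not follow from $H$, the teacher returns that rule. It is a counterexample for every $\theta$.

In the remaining case all rules of $M$ follow from $H$, and some rule $u\to v$ of $H$ has $u\not\equiv_M v$. Replace any bad side of this rule with $\bot$. The resulting pair is still in $\equiv_H$ and outside $\equiv_M$, and it has size $O(jqN^2)$. The teacher returns it. By Lemma 6.2 this excludes at most one value.

After at most $N^q-2$ queries, two values $\theta\ne\eta$ remain. Their systems are inequivalent by Lemma 6.2, because the sides of (I) are not congruent modulo $M$. So the learner cannot yet stop.

Once the conclusion is reached, the teacher fixes a remaining $\theta$. The same recipe, with $R_\theta$ in place of $M$, supplies counterexamples of the stated size for the rest of the run. □

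**Corollary 6.1.** *Consider learners that use congruence and equivalence queries for size-reducing Church-Rosser systems over the alphabet above.*

1. *Even for $k=0$, every learner needs time $n^{\Omega(1)}$ and $2^{\Omega(\sqrt L)}$ on an infinite family of targets.*
2. *For each fixed $k\ge1$, every learner needs time at least $L^{k/3}$ on an infinite family of targets on which $n$ is bounded.*

*Proof.* By Theorem 6.3 the time is at least $N^q/2$.

For the first statement take $N=2$ and $k=0$. Then $L=O(q^2)$ and $d=O(q)$, so $n\le2^{O(q)}$, while the time is at least $2^{q-1}$.

For the second take $q=k$ and let $N$ grow. Then $d=2k+4$, so $n$ is bounded in terms of $k$. Also $L=O(N^2\log N)$, so $N^k/2\ge L^{k/3}$ for large $N$. □

The same targets are learnt in polynomial time from normal form and equivalence queries, by Theorem 4.2. Theorem 6.3 also shows that a learner with as few queries as in Theorem 5.1 must sometimes submit hypotheses of superpolynomial size.

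## Conclusion

Once equivalence queries are available, Church-Rosser tree rewriting systems can be learnt without any restriction on the number of classes. Normal form queries make learning polynomial in the size of the system and the cost of reduction. Congruence queries suffice to learn all height-reducing or size-reducing systems with an almost linear number of queries, but not in polynomial time. For targets that are not left-linear, our time bounds give only an equivalent system, unless normal form queries and a strict teacher are available. We have not determined the time needed to obtain the reduced system in the remaining cases.
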